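# Classifier-Free Guidance in High-Dim Masked Diffusion: A Linear Lower Bound for Fixed Grids and a Few-Step Sampler for Latent-Variable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On structured data, unguided masked diffusion generates $d$ tokens in far fewer than $d$ network calls. This theory does not cover classifier-free guidance (CFG). A low-dimensional analysis has traced the difficulty of simulating CFG to a partition function in the unmasking rate, and proposed normalizing it away. We study the high-dimensional problem, assuming exact conditionals.

We first show that normalization is not enough. For every fixed strength $w>1$, there are data with polylogarithmic latent complexity and class surprisal on which the normalized sampler needs $\Omega(d)$ steps, on every grid chosen in advance, to reach a small constant error.

We then give a sampler that uses the partition function to choose its steps. Suppose that tokens and label are independent given a latent variable of complexity at most $H$, as in a mixture of $e^H$ product distributions. Suppose also that the class has probability at least $e^{-L}$, and that the strength is nondecreasing and lies in $[1,W]$. The sampler reaches total variation error $\varepsilon$ from the guided law in $W^3(H+WL+W)^3\varepsilon^{-2}\,\mathrm{polylog}(d/\varepsilon)$ calls. The bound does not depend on the vocabulary size or on the smallest token probability. Polynomial bounds also hold for schedules of bounded variation, and for unnormalized guidance at constant strength.

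## 1 Introduction

Masked diffusion models can reveal many tokens with one forward pass. Without guidance, the price of doing so is well understood. Up to logarithms, the number of steps is bounded by the dual total correlation of the data, which can be much smaller than the sequence length (Chen, Cong & Li, 2025; Lavenant & Zanella, 2025; Dmitriev et al., 2026; Wainwright, 2026).

Conditional generation, however, usually relies on classifier-free guidance (Ho & Salimans, 2021; Nisonoff et al., 2024; Schiff et al., 2024). The results above require the predictions at different states to be conditionals of one joint distribution. Guided predictions generally are not.

Low-dimensional studies show that guidance creates numerical difficulties of its own. He et al. (2025) solved the guided dynamics for one and two tokens and found that a partition function accelerates unmasking. Rojas et al. (2025) identified this acceleration as a source of stiffness, removed it by normalization, and obtained better samples in large models. They left the high-dimensional theory open. We address two questions:

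- Does normalization make guided sampling as cheap as unguided sampling in high dimension?
- Can the guided law be sampled in few network calls at all?

Our contributions, all for exact conditionals, are the following.

- **A flaw that survives normalization.** For any fixed $w>1$, the normalized sampler can need $\Omega(d)$ steps on every fixed grid, on data where unguided sampling takes $\mathrm{polylog}(d)$ steps (Theorem 1).
- **A few-step guided sampler.** Under a latent-variable assumption, the cost is polynomial in the latent complexity, the class surprisal, the guidance strength, $1/\varepsilon$ and $\log d$ (Theorem 2). To our knowledge, this is the first total variation guarantee for CFG in masked diffusion whose total number of calls depends only polylogarithmically on $d$.
- **Schedules and mechanisms.** The guarantee covers constant, interval and increasing schedules. It extends to schedules of bounded variation and to unnormalized guidance at constant strength (Corollary 1).

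## 2 Preliminaries

### 2.1 Masked diffusion

Sequences have $d$ tokens from a finite vocabulary. A *state* $y$ is a partially revealed sequence, with $|y|$ revealed tokens and masked set $U(y)$. Revealing token $a$ at position $j$ gives the state $y\oplus(j,a)$.

Let $p$ be the target distribution and $q$ the guiding distribution. We write $p(y)$ for the probability of the revealed tokens, and $p_j(\cdot\mid y)$ for the conditional law of position $j$. These conditionals determine the scores (Ou et al., 2024). One **network call** at $y$ returns $p_j(\cdot\mid y)$ and $q_j(\cdot\mid y)$ exactly, for all $j\in U(y)$.

### 2.2 Guidance mechanisms and schedules

For a strength $w\ge1$, set
$$
G_j(a\mid y)=p_j(a\mid y)^w q_j(a\mid y)^{1-w},\qquad Z_j(y)=\sum_a G_j(a\mid y),\qquad g_j=G_j/Z_j .
$$
The partition function $Z_j$ is convex in $w$ and equals $1$ at $w=0$ and $w=1$. For $w\ge1$ it is therefore at least $1$ and nondecreasing.

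**Unlocking guidance** (Nisonoff et al., 2024) reveals $(j,a)$ at a rate proportional to $G_j(a\mid y)$.

**Normalized guidance** (Rojas et al., 2025) replaces $G_j$ by $g_j$. The unmasking times are then i.i.d., and positions appear in uniformly random order.

**Schedules.** For normalized guidance, the sorted unmasking times can be drawn first. A schedule then becomes a sequence $w_0,\dots,w_{d-1}$, and all quantities at $y$ use the strength $w_{|y|}$. A *descent* is an index with $w_{n+1}<w_n$. A schedule that is nondecreasing during generation on each of $J+1$ time intervals has at most $J$ descents.

We write $\mu$ for the law of the exact normalized process, and also for the law of its output. This is the law we want to sample. It generally differs from the tilted distribution proportional to $p^wq^{1-w}$.

### 2.3 Data with latent structure

Even without guidance, few-step sampling requires some structure (Chen, Cong & Li, 2025; Chen & Wang, 2026). We use the following.

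**Assumption 1.** There are finitely many strictly positive product distributions $f_\theta=\bigotimes_j f_{\theta j}$, and probability vectors $\alpha,\beta$, such that
$$
p=\sum_\theta\alpha_\theta f_\theta,\qquad q=\sum_\theta\beta_\theta f_\theta,\qquad \alpha\le e^{L}\beta,\qquad \sum_x\max_\theta f_\theta(x)\le e^{H}.
$$

This describes ordinary CFG when the tokens and the label are independent given a latent variable. In that case $q$ is the data law, $p$ is the law of a class $c$, and $L=\log(1/\Pr(c))$.

The last sum is the Shtarkov sum of the family (Shtarkov, 1987). Two examples are:

- A mixture of $N$ products has $H\le\log N$, whatever its weights.
- A family indexed by $[0,1]^k$, with $\log f_{\theta j}(a)$ being $A$-Lipschitz in the sup norm, has $H\le1+k\log(1+Ad)$. Carathéodory's theorem reduces such mixtures to finite ones.

Positivity only ensures that all conditionals are defined. No bound depends on it quantitatively.

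The dual total correlation of $p$ is at most $H$. The unguided results above therefore give error $\varepsilon$ in $\tilde O(H/\varepsilon^2)$ steps chosen in advance.

## 3 Methodology

Section 3.1 shows that fixed grids can fail under guidance. Section 3.2 introduces our sampler, Section 3.3 states its guarantee, and Section 3.4 compares it with existing methods. All proofs are in the appendices.

### 3.1 An issue that remains after normalization

Euler and $\tau$-leaping schemes for normalized guidance have the following form. Choose a grid $0=t_0<\dots<t_K=1$, and give each position an independent uniform time. Step $i$ reveals the positions whose times lie in $(t_{i-1},t_i]$. It draws them independently from $g_j(\cdot\mid y)$, where $y$ is the state before the step. We call this the *grid sampler*.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For every constant strength $w>1$ and every $d\ge65$, there is a pair $(p,q)$ satisfying Assumption 1 with*
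$$
H,\ L\ \le\ C\log d\,\Big(1+\frac{\log d}{w-1}\Big)
$$
*on which every grid sampler with $K\le cd$ steps has total variation distance at least $c$ from $\mu$. The grid may depend on $(p,q)$ and may be drawn at random in advance. For fixed $w$, the vocabulary has size polynomial in $d$.*

In the construction, revealing one position makes guidance favor certain rare tokens. The exact process stops favoring each of them as soon as it appears. A long step does not react, so it repeats the token or misses it. This happens at a random time, and a grid cannot be refined in advance at the right place.

On typical trajectories of this example, every $Z_j$ is at most $2$. The failure is thus different from the stiffness caused by a large partition function. What matters is the sum of $Z_j-1$ over the positions revealed together.

### 3.2 Adaptive steps via the partition function

We split the guided prediction into a part that can be reused and a part that needs a fresh call. For positive probability vectors $P,Q$, define
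$$
T(a)=\begin{cases}P(a)^wQ(a)^{1-w},&P(a)\le Q(a),\\ wP(a)+(1-w)Q(a),&P(a)>Q(a),\end{cases}
\qquad \tau_w(P,Q)=\frac{T}{\sum_aT(a)} .
$$
We call $\tau_w$ the *tame kernel*. It extrapolates geometrically where guidance removes mass, and linearly where guidance adds mass. Write $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$.

**Lemma 1.** *For $w\ge1$, we have $\tau_w(P,Q)\le P^wQ^{1-w}$ entrywise, $\tau_w(P,P)=P$, and*
$$
h\big(\tau_w(P,Q),\tau_w(P',Q')\big)\le w\,h(P,P')+w\,h(Q,Q').
$$

With $\tau_j=\tau_w(p_j,q_j)$, the first property gives an exact decomposition:
$$
g_j=(1-\rho_j)\,\tau_j+\rho_j\,g_j^{\rm res},\qquad \rho_j=1-\frac1{Z_j},\qquad g_j^{\rm res}=\frac{G_j-\tau_j}{Z_j-1}. \tag{1}
$$
If $Z_j=1$, the residual $g_j^{\rm res}$ is arbitrary. We say that a step **fires** when it uses the residual. Let $R(y)$ be the average of $\rho_j(y)$ over $j\in U(y)$, which is the probability that the next step fires.

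The sampler proceeds in *leaps*. A leap drafts a block of tame tokens from one call, and then looks for the first firing. It bisects any part of the block where $R$ is large at either end.

```python
def sample():
    y = fully_masked
    while y has a masked position:
        y = leap(y)
    return y

def leap(y[0]):                     # y[0] has n revealed tokens
    b = b_n
    j[1..b] = distinct masked positions, uniformly at random
    for k in 0..b-1:                # draft from the call at y[0]
        P, Q = p_{j[k+1]}(.|y[0]), q_{j[k+1]}(.|y[0])
        y[k+1] = y[k] + (j[k+1], draw(tau_{w_{n+k}}(P, Q)))
    return scan(0, b) or y[b]

def scan(s, l):
    if l > 1 and l * max(R(y[s]), R(y[s+l])) > kappa:
        return scan(s, l/2) or scan(s + l/2, l/2)
    for k in s..s+l-1:
        if uniform() < rho_{j[k+1]}(y[s]):          # fire
            return y[k] + (j[k+1], draw(g_res_{j[k+1]}(.|y[k])))
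    return None
```
*Listing 1: The adaptive sampler. Calls are cached. A firing ends the leap and discards the rest of the draft.*

For strengths in $[1,W]$ with at most $J$ descents, the parameters are
$$
L'=L+\log\frac{40}{\varepsilon},\qquad B=H+J+4WL'+6\log d,
$$
$$
\delta_n=\frac{Bd}{n(d-n)},\qquad \kappa=\frac{c_*\,\varepsilon}{\sqrt W\,B\log^2d},
$$
where $\delta_0=\infty$ and $c_*$ is a small absolute constant. The length $b_n$ is the largest power of two $b\ge2$ such that
$$
bW^2\delta_n\le\kappa^2\quad\text{and}\quad w_n\le\dots\le w_{n+b}. \tag{2}
$$
If there is none, $b_n=1$.

### 3.3 Guarantees in high dimension

**Theorem 2.** *Let $d\ge3$ and $0<\varepsilon<1$. Suppose that Assumption 1 holds with known bounds $H,L$, and that the schedule takes values in $[1,W]$ and has at most $J$ descents. Run Listing 1 with exact conditionals, stopping with an arbitrary output if it exceeds*
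$$
C\,\frac{(WB)^3\log^6d}{\varepsilon^2}
$$
*network calls, where $C$ is an absolute constant. The output is within total variation distance $\varepsilon$ of $\mu$.*

For fixed $w$ and $\varepsilon$, this is $O(\log^{12}d)$ calls on the data of Theorem 1, where fixed grids need $\Omega(d)$.

The proof rests on three facts.

**Firings are few.** With high probability, the product of the partition functions along a guided trajectory is at most $e^{WL'}$, whatever the dimension.

**The tame kernel changes slowly.** The posterior over the latent variable concentrates with an exponentially small failure probability. This concentration survives the change of measure caused by guidance.

**Firing probabilities rarely fall.** One token can raise $\rho_j$ by an enormous factor. Along a draft, however, large decreases are unlikely. A rise inside an interval is therefore still visible at its right end, and two calls suffice to check the interval.

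**Corollary 1.** *Under Assumption 1 and with exact conditionals:*

1. *Let a schedule in $[1,W]$ have total decrease $\sum_n(w_n-w_{n+1})_+\le V$. Its law $\mu$ can be sampled to error $2\varepsilon$ within the bound of Theorem 2, with $J=O(VL'/\varepsilon)$.*
2. *The output law of Unlocking guidance at constant strength $W\ge1$ can be sampled to error $\varepsilon$ within the same bound, with $J=0$.*

| Schedule (strength at least 1 throughout) | Value of $J$ |
|---|---|
| Constant or increasing | $0$ |
| Interval | $1$ |
| Piecewise constant with $k$ pieces | at most $k-1$ |
| Decreasing, via Corollary 1 | $O(WL'/\varepsilon)$ |

### 3.4 Comparison with existing samplers

**Parallel and speculative sampling.** Speculative decoding (Leviathan et al., 2023) and parallel sampling via counting (Anari et al., 2024) also work with drafts. They check each drafted token against its own prefix. This reduces the number of rounds, but in our call model it still takes order $d$ calls. Theorem 2 bounds the total.

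**Adaptive leaping.** In chemical kinetics, Cao et al. (2005) simulate critical reactions one at a time while leaping over the others, and Anderson (2008) checks leaps after taking them. Listing 1 borrows both ideas. The new ingredients are the split (1) and the one-sided stability that justifies checking only endpoints. For reward guidance, Thaker et al. (2026) adapt the degree of parallelism by a confidence rule.

**Proof tools.** The reciprocal class probability was used as a supermartingale for continuous guidance by Li & Jiao (2025) and Azangulov et al. (2025). Lemma 2 is a version of the Hellinger chain rule of Jayram (2009). The affinity argument in Lemma 5 is standard in posterior concentration (see Zhang, 2006).

## 4 Conclusions

Normalization removes the partition function from the unmasking rate, but it does not restore few-step sampling on a fixed grid. On latent-variable data, the partition function tells a sampler where to shorten its steps. Using it in this way can reduce the cost from linear to polylogarithmic in the sequence length.

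**Limitations and future work.** We assume exact conditionals and report no experiments. Theorem 1 is a worst-case statement and does not conflict with the empirical benefits of normalization. The exponents in Theorem 2 are not optimized. At fixed accuracy, the bound improves on $d$ calls only when $WB$ is below $d^{1/3}$, up to logarithms. It remains open to find the optimal exponents, to account for estimation error, and to decide whether drafts ever need to be discarded.

## A Notation and general results

Write $\gamma=w-1$. The letter $C$ denotes absolute constants. They do not depend on $c_*$, except in the final count of calls.

We use that $\mathrm{TV}\le h$, and that $h^2$ is at most $2$, jointly convex, and subadditive over products. Since $P\le2Q+2(\sqrt P-\sqrt Q)^2$,
$$
\mathbb E_P\psi\le2\,\mathbb E_Q\psi+2h^2(P,Q)\qquad\text{for }0\le\psi\le1. \tag{3}
$$

*Proof of Lemma 1.* Bernoulli's inequality gives $wP-\gamma Q\le T\le P^wQ^{-\gamma}$. Thus $\sum_aT(a)\ge1$, which proves the first claim. The second is immediate.

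In the variables $u=\sqrt{P(a)}$ and $v=\sqrt{Q(a)}$, the function $\sqrt{T(a)}$ equals $u^wv^{-\gamma}$ for $u\le v$, and $\sqrt{wu^2-\gamma v^2}\ge u$ for $u\ge v$. It is continuous, and both partial derivatives are bounded by $w$ in each region. Finally, projection onto the unit sphere is $1$-Lipschitz outside the open unit ball. ∎

**Lemma 2.** *Let $\mathbb P,\mathbb P'$ be laws of a finite sequence, and let $\zeta$ be a stopping time. Let $h_i$ be the Hellinger distance between the two conditional laws of term $i$ given the past. If $\mathbb E_{\mathbb P}\sum_{i\le\zeta}h_i^2\le\eta^2$, then the laws stopped at $\zeta$ are within $4\eta$ in total variation.*

*Proof.* We may assume $\eta\le1$. Let $X_i$ be the square root of the likelihood ratio of $\mathbb P'$ to $\mathbb P$ on the first $i$ terms. Under $\mathbb P$, its conditional mean is $X_{i-1}(1-h_i^2/2)$.

Let $\sigma$ be the minimum of $\zeta$ and the first time that $X_i>2$. The laws stopped at $\sigma$ have squared Hellinger distance
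$$
2-2\mathbb EX_\sigma=\mathbb E\sum_{i\le\sigma}X_{i-1}h_i^2\le2\eta^2 .
$$
Also $\mathbb P(\sigma<\zeta)\le\mathbb E(X_\sigma-1)^2\le2\eta^2$. The total variation distance is thus at most $\sqrt2\eta+2\eta^2$. ∎

**Lemma 3.** *For distributions $P_\theta$ and mixing weights $\nu,\nu'$, write $P_\nu=\sum_\theta\nu_\theta P_\theta$. Then*
$$
h^2(P_\nu,P_{\nu'})\le12\sum_\theta\big(\sqrt{\nu_\theta}-\sqrt{\nu'_\theta}\big)^2h^2(P_\theta,P_\nu).
$$

*Proof.* Fix $a$, and put $m=P_\nu(a)$ and $m'=P_{\nu'}(a)$. Then $m-m'=\sum_\theta(\nu_\theta-\nu'_\theta)(P_\theta(a)-m)$. By Cauchy–Schwarz,
$$
(m-m')^2\le\sum_\theta\big(\sqrt{\nu_\theta}-\sqrt{\nu'_\theta}\big)^2\big(\sqrt{P_\theta(a)}-\sqrt m\big)^2\cdot4\sum_\theta(\nu_\theta+\nu'_\theta)(P_\theta(a)+m).
$$
The last factor is $4(3m+m')\le12(\sqrt m+\sqrt{m'})^2$. Divide by $(\sqrt m+\sqrt{m'})^2$ and sum over $a$. ∎

**Lemma 4.** *For $w>1$, let $\phi(u,v)=(u^{2w}v^{-2\gamma}-wu^2+\gamma v^2)^{1/2}$. For positive arguments,*
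$$
\phi(u,v)-\phi(u',v')\le2w\big(|u-u'|+|v-v'|\big)+\mathbf 1_{u>v}\,\phi(u,v)\min\Big\{1,\ w\Big|\log\frac{u'}u\Big|+w\Big|\log\frac{v'}v\Big|\Big\}.
$$

*Proof.* Put $G=u^{2w}v^{-2\gamma}$ and $r=u^2/v^2$. First,
$$
\phi^2=u^2\big[r^\gamma-1-\gamma(1-1/r)\big]\ge u^2\big[r^\gamma-1-\log r^\gamma\big]\ge(\sqrt G-u)^2 .
$$
Second, AM–GM gives $u\le(\sqrt G+\gamma v)/w$. Substituting this in $\phi^2$ gives $\phi^2\ge\frac\gamma w(\sqrt G-v)^2$.

When $u<v$ we have $\sqrt G\le u$. Off the diagonal, the two bounds therefore give
$$
|\partial_u\phi|=\frac{w|G-u^2|}{u\phi}\le w\Big(2+\mathbf 1_{u>v}\frac\phi u\Big),\qquad
|\partial_v\phi|=\frac{\gamma|G-v^2|}{v\phi}\le w\Big(2+\mathbf 1_{u>v}\frac\phi v\Big).
$$
Follow the segment from $(u,v)$ to $(u',v')$, stopping if it meets the diagonal, where $\phi=0$. Integrate these bounds from the last point at which $\phi\ge\phi(u,v)$. This proves the claim without the cap at $1$. The cap is allowed because $\phi\ge0$. ∎

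## B Proof of the lower bound

**Construction.** Let $d'=d-1$ and $m=\lfloor\log_2d'\rfloor-1\ge5$. For a small absolute constant $c_0$, set
$$
M=\big\lceil(d/c_0)^{1/\gamma}\big\rceil,\qquad \eta_i=M^{-\gamma}\,2^i/d'\quad(1\le i\le m).
$$
Then $\sum_i2^i/d'\le1$ and $\eta:=\sum_i\eta_i\le c_0/d$.

The latent variable is $\theta=(\theta_0,\dots,\theta_m)\in[M]^{m+1}$. Position $1$ shows $\theta_0$. Every other position independently shows the token $(i,\theta_i)$ with probability $\eta_i$, and a blank with probability $1-\eta$. We call $i$ the *type* of the token.

Let $\beta$ be uniform, and let $\alpha$ be uniform on $\{\theta_0=\dots=\theta_m\}$. We can take $L=m\log M$ and $H=(m+1)\log M$. Positivity is restored at the end of the proof.

**The guided kernels.** While only blanks are visible, $p_j=q_j$.

Now suppose that position $1$ shows $v$, and that all other visible tokens are blanks or of the form $(i,v)$. Then $p_j(i,v)=\eta_i$. The value $q_j(i,v)$ is $\eta_i/M$ if type $i$ is absent, and $\eta_i$ if it is present. So $G_j(i,v)$ is $2^i/d'$ or $\eta_i$ respectively, and $1\le Z_j\le2$. An absent type $i$ is therefore drawn with probability between $2^{i-1}/d'$ and $2^i/d'$.

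An *accident* is a typed token drawn from a state in which position $1$ is masked or that type is already present. Up to the first accident, each draw is an accident with probability at most $\eta$. For both the exact process and the grid sampler, an accident thus has probability at most $c_0$.

Let $T_j$ be the uniform time of position $j$. For the exact process, we obtain
$$
\mu(\text{some type repeats})\le c_0,
$$
$$
\mu(\text{type 5 is absent})\le c_0+\mathbb E\Big(1-\frac{16(1-T_1)}{d'}\Big)^{d'}\le c_0+\frac1{16}.
$$

Take a grid with $K\le2^m/256$. Call a step *late* if it starts at or after time $1/2$.

**Case 1: the late steps have total length below $1/128$.** Suppose $T_1>1/2$. Barring accidents, type $5$ can be drawn only in late steps, and this has probability at most $32/128$. So type $5$ is absent with probability at least $3/8-c_0$.

**Case 2: the late steps have total length at least $1/128$.** The late steps of length at least $2^{-m}$ then have total length at least $1/256$. Define the *shadow* of such a step $(t,t+\Delta]$ to be $(t-\Delta,t]$.

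Select disjoint shadows greedily, longest first. Each of these steps lies in $(t-\Delta,t+2\Delta]$ for some selected shadow $(t-\Delta,t]$. So the selected shadows have total length at least $1/768$.

Condition on $T_1$ lying in a selected shadow, and choose $i\in\{1,\dots,m\}$ with $1\le2^i\Delta<2$. Generate the tokens from independent uniforms $\xi_j$, giving type $i$ the lowest quantiles. Consider the event that:

- no $j\ge2$ has $T_j\in(t-\Delta,t]$ and $\xi_j\le2^i/d'$;
- exactly two $j\ge2$ have $T_j\in(t,t+\Delta]$ and $\xi_j\le2^{i-1}/d'$.

Its probability is at least $\binom{d'}2(2d')^{-2}(1-3/d')^{d'-2}\ge1/200$. On this event, barring accidents, type $i$ is absent at time $t$ and is drawn at least twice in the next step. So some type repeats with probability at least $(768\cdot200)^{-1}-c_0$.

**Conclusion.** For a random grid, one of the two cases has probability at least $1/2$. In either case, a small enough $c_0$ leaves a constant gap from $\mu$. Since $2^m>d'/4$, this covers all $K\le cd$.

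Finally, mix each $f_{\theta j}$ with a vanishing amount of the uniform distribution. The bounds $H,L$ are unchanged. At any state with $p(y)>0$, the ratios $p_j/q_j$ are bounded by $e^Lq(y)/p(y)$, so the guided kernels converge to those above. Only such states occur before an accident, and there are finitely many. The gap therefore persists, uniformly over grids. ∎

## C Proof of the sampling guarantee

Let $\alpha^y,\beta^y$ be the posteriors of $\theta$ given $y$, and let $\pi(y)=e^{-L}p(y)/q(y)\le1$. Then
$$
\alpha^y\le\frac{\beta^y}{\pi(y)},\qquad \frac{p_j(a\mid y)}{q_j(a\mid y)}=\frac{\pi(y\oplus(j,a))}{\pi(y)}\le\frac1{\pi(y)}. \tag{4}
$$
We realize $\mu$ through (1). A *history* consists of states $Y_0,Y_1,\dots$ with $|Y_n|=n$, together with a record of which steps fired.

### C.1 Guided histories are good

For $1\le n<d$, let
$$
D_{n,j}(\theta)=h^2\big(f_{\theta j},q_j(\cdot\mid Y_n)\big).
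$$
Let $D_n(\theta)$ be its average over $j\in U(Y_n)$, and let $\mathcal O_n=\{\theta:D_n(\theta)>8\delta_n\}$. A history up to $Y_m$ is **good** if it has at most $B$ firings and
$$
\beta^{Y_{n'}}(\mathcal O_n)\le\pi(Y_{n'})^{W+1}/d^2\qquad\text{for all }1\le n\le n'\le m\text{ with }n<d. \tag{5}
$$

**Lemma 5.** *Under $\mu$, the whole history is good with probability at least $1-\varepsilon/10$.*

*Proof.* Let $r_n=\pi(Y_{n+1})/\pi(Y_n)$, and let $Z_{(n)}$ be the partition function of the position revealed from $Y_n$. Given the past and this position, $\mathbb E\,r_n^{-w_n}=1/Z_{(n)}$. By Jensen's inequality, $\mathbb E\,r_n^{-t}\le Z_{(n)}^{-t/W}$ for $0\le t\le1$.

Let $F_m$ count the firings in the first $m$ steps. Using also $2-1/Z\le Z$, we get three nonnegative supermartingales started at $1$:
$$
\prod_{n<m}\frac{Z_{(n)}^{1/W}}{r_n},\qquad 2^{F_m}\prod_{n<m}\frac1{Z_{(n)}},\qquad \prod_{n<m}\frac1{r_n}\Big(\frac{r_n^{w_n}}{Z_{(n)}}\Big)^{1/W}.
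$$
By Ville's inequality, all three stay below $40/\varepsilon$ except with probability $3\varepsilon/40$. Since $\prod_{n<m}r_n=e^L\pi(Y_m)\le e^L$, on this event
$$
\min_m\pi(Y_m)\ge e^{-L'},\qquad \prod_nZ_{(n)}\le e^{WL'},\qquad F_d\le B,\qquad \prod_n\frac{r_n^{w_n}}{Z_{(n)}}\le e^{WL'}. \tag{6}
$$
The last product is the likelihood ratio of $(Y_n)$ under $\mu$ to its law under $\mathbb Q$. Here $\mathbb Q$ draws $\Theta\sim\beta$ and reveals a sample of $f_\Theta$ in random order.

Under $\mathbb Q$, draw $\Theta'$ from $\beta^{Y_n}$, and put $\Gamma(\theta,\theta')=\sum_{j=1}^dh^2(f_{\theta j},f_{\theta'j})$. Given the revealed set $S$, the triple $(\theta,\theta',x_S)$ has probability
$$
\beta_\theta\beta_{\theta'}f_\theta(x_S)f_{\theta'}(x_S)/q(x_S).
$$
By Assumption 1, the strings with $q(x_S)<e^{-H-B}\max_\theta f_\theta(x_S)$ have total probability at most $e^{-B}$. For the other strings, $f_\theta f_{\theta'}/q\le e^{H+B}\sqrt{f_\theta f_{\theta'}}$. By Maclaurin's inequality,
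$$
\mathbb E_S\sum_{x_S}\sqrt{f_\theta(x_S)f_{\theta'}(x_S)}=\mathbb E_S\prod_{j\in S}\Big(1-\tfrac12h^2(f_{\theta j},f_{\theta'j})\Big)\le e^{-n\Gamma(\theta,\theta')/(2d)}.
$$
Hence $\mathbb Q(\Gamma(\Theta,\Theta')>6Bd/n)\le e^{-B}+e^{H-2B}\le2e^{-B}$.

Convexity of $h^2$ gives
$$
D_n(\Theta)\le6\delta_n+2\beta^{Y_n}\big(\Gamma(\Theta,\cdot)>6Bd/n\big).
$$
Since $\delta_n\ge1/d$, Markov's inequality yields $\mathbb Q(\Theta\in\mathcal O_n)\le2de^{-B}$. For $n'\ge n$, this probability equals $\mathbb E_{\mathbb Q}\,\beta^{Y_{n'}}(\mathcal O_n)$.

By Markov's inequality and a union bound, some $\beta^{Y_{n'}}(\mathcal O_n)$ exceeds $e^{-(W+1)L'}/d^2$ with $\mathbb Q$-probability at most $2d^5e^{(W+1)L'-B}$. So the $\mu$-probability that (6) holds and (5) fails is at most $2d^5e^{(2W+1)L'-B}\le\varepsilon/40$. ∎

### C.2 Stability along a draft

Let $\tilde\mu$ be the *reference sampler*. It uses the leaps and drafts of Listing 1, but fires from $y_k$ with the exact probability $\rho_{j_{k+1}}(y_k)$. In the rest of this appendix, expectations are under $\tilde\mu$.

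Consider a leap from $y_0=Y_n$ with length $b\ge2$. Write
$$
\delta=\delta_n,\qquad \lambda=W^2\delta,\qquad U_k=U(y_k),\qquad R_k=R(y_k).
$$
By (2), $b\lambda\le\kappa^2$ and $b\le\kappa^2\min(n,d-n)$. Hence $|U_k|\ge|U_0|/2$ and $1/|U_k|\le2\delta$.

Let $\mathcal F_k$ contain the earlier leaps and the first $k$ draft entries and firing decisions of this leap. Let $A_k\in\mathcal F_k$ be the event that none of these $k$ steps fires and the history up to $y_k$ is good. The whole draft is defined even if part of it is discarded.

Set $\rho_j=0$ at revealed positions. For $s\le k\le b$, define the movement and the drop:
$$
\mathcal M_{s,k}=\frac1{|U_s|}\sum_{j\in U_k}\Big[h^2\big(p_j(\cdot\mid y_s),p_j(\cdot\mid y_k)\big)+h^2\big(q_j(\cdot\mid y_s),q_j(\cdot\mid y_k)\big)\Big],
$$
$$
\mathcal E_{s,k}=\frac1{|U_s|}\sum_{j\in U_s}\Big(\sqrt{\rho_j(y_s)}-\sqrt{\rho_j(y_k)}\Big)_+^2 .
$$

Let $S=\{j_{s+1},\dots,j_k\}$. Call a variable $X\ge0$ **light** if there are $\mathcal F_s$-measurable weights $\lambda_j\ge0$, with average over $U_s$ at most $C\lambda$, such that
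$$
\mathbb E[X\mid\mathcal F_s,j_{s+1},\dots,j_k]\le\sum_{j\in S}\lambda_j .
$$
A light variable satisfies $\mathbb E[X\mid\mathcal F_s]\le C\kappa^2$.

**Lemma 6.** *On $A_s$, the variables $\min\{1,W^2\mathcal M_{s,k}/\delta\}$ and $\mathcal E_{s,k}/(R_s+\delta)$ are light.*

*Proof.* Drop the index $n$ from $D_{n,j}$ and $D_n$, and write $D_j(\nu)$ and $D(\nu)$ for their means under $\nu$. For $\nu\in\{\alpha^{y_0},\alpha^{y_s},\beta^{y_s}\}$, (4) and (5) give $\nu(\mathcal O_n)\le d^{-2}\le\delta^2$. Therefore
$$
D(\nu)\le C\delta,\qquad \sum_\theta\nu_\theta D(\theta)^2\le C\delta^2. \tag{7}
$$

Fix the positions, and let $f^S_\nu$ be the law on $S$ of the mixture with weights $\nu$. Compare it with $\bigotimes_{j\in S}q_j(\cdot\mid y_0)$. The squared Hellinger distance is at most $\sum_{j\in S}D_j(\nu)$. So for any $\nu,\nu'$,
$$
h^2(f^S_\nu,f^S_{\nu'})\le2\sum_{j\in S}\big(D_j(\nu)+D_j(\nu')\big). \tag{8}
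$$
By Lemma 1, the law of the drafted tokens has squared distance at most $W^2\sum_{j\in S}D_j(\alpha^{y_0})$ from the same product.

From now on, $\nu$ is $\alpha^{y_s}$ or $\beta^{y_s}$. By (3), every function $0\le\psi\le1$ of the tokens on $S$ satisfies
$$
\mathbb E_{\rm draft}\psi\le2\,\mathbb E_{f^S_\nu}\psi+4\sum_{j\in S}\big(W^2D_j(\alpha^{y_0})+D_j(\nu)\big). \tag{9}
$$
By (7), the weights in the last sum have average at most $C\lambda$.

*The movement.* Let $\mathcal M^\nu$ be the part of $\mathcal M_{s,k}$ belonging to $\nu$, and let $\nu'$ be the corresponding posterior at $y_k$. Lemma 3 and (7) give
$$
\mathcal M^\nu\le C\sum_\theta\big(\sqrt{\nu_\theta}-\sqrt{\nu'_\theta}\big)^2(D(\theta)+\delta).
$$
By Bayes' rule, $\mathbb E_{f^S_\nu}(\sqrt{\nu_\theta}-\sqrt{\nu'_\theta})^2=\nu_\theta h^2(f^S_\theta,f^S_\nu)$. With (8),
$$
\mathbb E_{f^S_\nu}\mathcal M^\nu\le C\sum_{j\in S}\sum_\theta\nu_\theta(D(\theta)+\delta)\big(D_j(\theta)+D_j(\nu)\big).
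$$
These weights have average at most $C\delta^2$ by (7). Applying (9) to $\min\{1,W^2\mathcal M^\nu/\delta\}$ proves the first claim.

*The drop.* Let $w=w_{n+s}$. If $w=1$, then $\mathcal E_{s,k}=0$. Otherwise, let $\phi_{ja}$ be $\phi(\sqrt{p_j(a)},\sqrt{q_j(a)})$ at $y_s$. Let $\phi'_{ja}$ be its value at $y_k$, with the same $w$. Then
$$
Z_j(y_s)-1=\sum_a\phi_{ja}^2,\qquad Z_j(y_k)-1\ge\sum_a(\phi'_{ja})^2,
$$
where the inequality uses $w_{n+k}\ge w$. Since $\rho_j=(Z_j-1)/Z_j$, for $j\in U_k$ we get
$$
\Big(\sqrt{\rho_j(y_s)}-\sqrt{\rho_j(y_k)}\Big)_+^2\le\frac1{Z_j(y_s)}\sum_a(\phi_{ja}-\phi'_{ja})_+^2. \tag{10}
$$
Lemma 4 now gives
$$
\mathcal E_{s,k}\le\sum_{j\in S}\frac{\rho_j(y_s)}{|U_s|}+CW^2\mathcal M_{s,k}+C\sum_{j\in U_k}\sum_am_{ja}\big(\psi^p_{ja}+\psi^q_{ja}\big). \tag{11}
$$
Here $\psi^q_{ja}$ is defined like $\psi^p_{ja}$, and
$$
m_{ja}=\frac{\mathbf 1\{p_j(a\mid y_s)>q_j(a\mid y_s)\}\,\phi_{ja}^2}{Z_j(y_s)\,|U_s|},\qquad
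\psi^p_{ja}=\min\Big\{1,\ W^2\log^2\frac{p_j(a\mid y_k)}{p_j(a\mid y_s)}\Big\}.
$$

In the first term of (11), the weights have average $R_s/|U_s|\le2\delta R_s$.

Since $\mathcal E_{s,k}\le R_s$, the second term can be replaced by its minimum with $R_s$. It is then at most $C(R_s+\delta)\min\{1,W^2\mathcal M_{s,k}/\delta\}$, and the first claim applies.

For the third term, let $\nu^{ja}$ be $\nu$ conditioned on token $a$ at position $j$. The ratio inside $\psi_{ja}$ equals $f^S_{\nu^{ja}}/f^S_\nu$, evaluated at the drafted tokens. Since $\min\{1,\log^2x\}\le C(\sqrt x-1)^2$, (8) gives
$$
\mathbb E_{f^S_\nu}\psi_{ja}\le CW^2\sum_{i\in S}\big(D_i(\nu^{ja})+D_i(\nu)\big).
$$
Apply (9), and extend the sum over $j$ to $U_s$. As $\sum_{j,a}m_{ja}\le R_s$, it remains to show that
$$
\sum_{j,a}m_{ja}D(\nu^{ja})\le C\delta(R_s+\delta).
$$

We have $D(\nu^{ja})\le8\delta+2\nu^{ja}(\mathcal O_n)$. Where $p_j>q_j$, we have $\phi_{ja}^2\le G_j(a)$. So by (4),
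$$
m_{ja}\le\pi(y_s)^{-W}\min\{p_j(a\mid y_s),q_j(a\mid y_s)\}/|U_s|.
$$
Averaging $\nu^{ja}$ over the predictive law of $a$ returns $\nu$. With (4) and (5), this gives
$$
\sum_{j,a}m_{ja}\nu^{ja}(\mathcal O_n)\le\pi(y_s)^{-W}\nu(\mathcal O_n)\le\delta^2 .\qquad\blacksquare
$$

We record two consequences. Let
$$
N_{s,k}=\frac1{|U_s|}\sum_{j\in U_s}\big(\rho_j(y_s)-\rho_j(y_k)\big)_+ .
$$
Then $R_s-R_k\le N_{s,k}\le2\sqrt{R_s\mathcal E_{s,k}}$. Hence, on $A_s$,
$$
\mathbb E[N_{s,k}\mid\mathcal F_s]\le C\kappa(R_s+\delta), \tag{12}
$$
$$
\text{if }R_s\ge\delta,\text{ then }\mathbf 1\{R_k\le R_s/2\}\text{ is light.} \tag{13}
$$

### C.3 Proof of Theorem 2

Let $\sum^*$ denote a sum over leaps with $b\ge2$. We use three bounds:
$$
\mathbb E\sum\nolimits^*\sum_{k<b}\mathbf 1_{A_k}R_k\le B+1,\qquad \sum\nolimits^*\mathbf 1_{A_0\setminus A_b}\le B+2,\qquad \sum\nolimits^*\mathbf 1_{A_0}\,b\delta\le CB\log d. \tag{14}
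$$
The first holds because at most $B+1$ firings start from good histories. The second also counts the one time at which the history may turn bad. For the third, an interrupted leap has $b\delta\le1$. A completed leap has $b\delta_n\le2\sum_{n\le m<n+b}\delta_m$, and $\sum_{m=1}^{d-1}\delta_m\le CB\log d$.

**Step 1: reusing the tame kernel.** The transitions of $\mu$ and $\tilde\mu$ differ only in the tame token. By Lemma 1, their squared Hellinger distance at $y_k$ is at most $4W^2\mathcal M_{0,k}$.

On $A_k$, (7) gives $\mathcal M_{0,k}\le C\delta$. The squared distance is then at most $CW^2\delta\min\{1,W^2\mathcal M_{0,k}/\delta\}$. By Lemma 6 and (14), its expected sum over good histories is at most
$$
CW^2\kappa^2B\log d\le Cc_*^2\varepsilon^2,
$$
where we used $W\le B$. Apply Lemma 2, stopping when the history turns bad, and then Lemma 5. For small $c_*$,
$$
\mathrm{TV}(\mu,\tilde\mu)\le\varepsilon/5,\qquad \tilde\mu(\text{the history turns bad})\le\varepsilon/5. \tag{15}
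$$

**Step 2: a bound at one scale.** Fix a power of two $\ell\ge2$. Divide each leap with $b\ge\ell$ into intervals of length $\ell$, with left ends $s=0,\ell,\dots,b-\ell$. Put
$$
x_k=\min\{R_k,\ 2\kappa/\ell\}.
$$
For $k\le k'$ with $R_k>0$, concavity gives $x_k-x_{k'}\le(x_k/R_k)N_{k,k'}$. By (12), on $A_k$,
$$
\mathbb E[(x_k-x_{k'})_+\mid\mathcal F_k]\le C\kappa(x_k+\delta). \tag{16}
$$

Let $\Sigma_\ell=\mathbb E\sum\ell\,\mathbf 1_{A_s}x_s$, summed over all these intervals. On $A_s$, for $s\le k<s+\ell$,
$$
x_s\le\mathbf 1_{A_k}R_k+\frac{2\kappa}\ell\mathbf 1_{A_s\setminus A_{s+\ell}}+(x_s-x_k)_+ .
$$
Sum over $k$ and over the intervals, and use (14) and (16). This gives $\Sigma_\ell\le CB\log d+C\kappa\Sigma_\ell$. Hence
$$
\Sigma_\ell\le CB\log d. \tag{17}
$$

**Step 3: reusing the firing probabilities.** Couple Listing 1 with $\tilde\mu$ through the same drafts, uniforms and residual draws. The intervals that `scan` would accept depend only on the draft, so they are independent of the leap's uniforms. Intervals of length one cause no disagreement.

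At scale $\ell$, the probability of a first disagreement from a good history is at most the sum, over intervals and $s\le k<s+\ell$, of
$$
\mathbb E\Big[\mathbf 1_{A_k}\,\mathbf 1\{\ell R_s\le\kappa,\ \ell R_{s+\ell}\le\kappa\}\ \big|\rho_{j_{k+1}}(y_k)-\rho_{j_{k+1}}(y_s)\big|\Big]. \tag{18}
$$
We split (18) according to the size of $R_k$.

*(a) Suppose $\ell R_k>2\kappa$.* Then $R_k\ge2\lambda/\kappa\ge\delta$, and acceptance requires $R_{s+\ell}\le R_k/2$. Put $\chi_j=\rho_j(y_k)+\rho_j(y_s)\le2$. When $\ell R_s\le\kappa$, its average over $U_k$ is at most $R_k+2R_s\le2R_k$.

Apply (13) from time $k$ to time $s+\ell$. The contribution, conditional on $\mathcal F_k$, is at most
$$
\mathbb E\Big[\chi_{j_{k+1}}\sum_{i=k+1}^{s+\ell}\lambda_{j_i}\ \Big|\ \mathcal F_k\Big]\le C(\lambda+R_kb\lambda)\le C\kappa R_k .
$$
By (14), these terms total at most $C\kappa B$.

*(b) Suppose $\ell R_k\le2\kappa$.* Drop the condition on $R_{s+\ell}$ and average over $j_{k+1}$. The result is at most
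$$
\frac2{|U_s|}\sum_{j\in U_s}|\rho_j(y_k)-\rho_j(y_s)|\le2(R_k-R_s)+4N_{s,k}.
$$
Here $R_s=x_s$ and $R_k=x_k$. By (12), (14) and (17), the terms $\mathbf 1_{A_s}\mathbf 1\{\ell R_s\le\kappa\}N_{s,k}$ total at most $C\kappa B\log d$ in expectation.

For the other terms, set $\tilde x_k=x_k$ on $A_k$, and $\tilde x_k=2\kappa/\ell$ otherwise. Then
$$
\mathbf 1_{A_k}(x_k-x_s)_+\le(\tilde x_{s+\ell}-\tilde x_s)+\mathbf 1_{A_s}(x_s-x_k)_++\mathbf 1_{A_k}(x_k-x_{s+\ell})_+ .
$$
By (14), (16) and (17), the last two terms total at most $C\kappa B\log d$ in expectation.

The first term sums to $\ell(\tilde x_b-\tilde x_0)$ over a leap, and vanishes outside $A_0$. It telescopes over each run of consecutive leaps, giving at most $2\kappa$ per run. A run ends when $A_b$ fails or when the next leap is shorter than $\ell$. The former happens at most $B+2$ times. The latter happens at most $J+1$ times, because by (2) the set $\{n:b_n\ge\ell\}$ is a union of at most $J+1$ intervals. So this term totals at most $C\kappa B$.

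There are at most $\log_2d$ scales. A disagreement from a good history therefore has probability at most $C\kappa B\log^2d\le\varepsilon/5$, for small $c_*$.

**Step 4: counting calls.** Work on the event that the history is good and the two samplers agree. Each leap uses at most three calls, plus one for each bisection.

At most $B$ leaps end in a firing. Any other leap with $n\ge1$ has $2bW^2\delta_n>\kappa^2$, or has a descent in $[n,n+2b)$. By the argument for (14), there are at most $CW^2B\kappa^{-2}\log d$ leaps of the first kind. A leap of the second kind passes the next descent or at least halves the distance to it, so there are at most $CJ\log d$ of these. In total there are at most $CW^2B\kappa^{-2}\log d$ leaps.

Let $X$ count the intervals, over all scales, for which $A_s$ holds and $\ell R_s>\kappa$. By (17), $\mathbb EX\le CB\kappa^{-1}\log^2d$. So $X\le CB(\kappa\varepsilon)^{-1}\log^2d$ except with probability $\varepsilon/5$.

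A bisected interval satisfies $A_s$, and has $\ell R>\kappa$ at one of its ends. Thus it is counted in $X$, or its successor is, or it is the last interval of its scale in that leap for which $A_s$ holds. The number of bisections is therefore at most $2X$ plus $\log_2d$ times the number of leaps. The total number of calls is at most
$$
CW^2B\kappa^{-2}\log^2d=C'(WB)^3\varepsilon^{-2}\log^6d .
$$

The two errors in (15) and those of Steps 3 and 4 add up to less than $\varepsilon$. ∎

## D Proof of Corollary 1

**Schedules of bounded variation.** Let $\Delta=c\varepsilon/L'$ for a small absolute constant $c$. Set $\tilde w_0=w_0$. Set $\tilde w_{n+1}=\max(\tilde w_n,w_{n+1})$ if this is at most $w_{n+1}+\Delta$, and $\tilde w_{n+1}=w_{n+1}$ otherwise. Then $\tilde w\le W$ and $0\le\tilde w_n-w_n\le\Delta$, and $\tilde w$ has at most $V/\Delta$ descents.

Write $r=p_j/q_j$. The new kernel is proportional to $g_jr^{\tilde w_n-w_n}$. As long as $\pi(Y_n)\ge e^{-L'}$, we have $r\le e^{L'}$. The squared Hellinger distance between the two kernels is then at most
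$$
4\,\mathbb E_{g_j}\big(r^{(\tilde w_n-w_n)/2}-1\big)^2\le4\Delta^2\,\mathbb E_{g_j}\log^2r\le4\Delta^2(2+L')\,\mathbb E_{g_j}\big[r^{-1}-1+\log r\big].
$$
The last integrand is nonnegative. Its expected sum over the whole trajectory is at most $L$, because $\mathbb E_{g_j}r^{-1}\le1$ and $\sum_n\log r_n\le L$.

By the proof of Lemma 5, $\pi$ ever falls below $e^{-L'}$ with probability at most $\varepsilon/40$. Lemma 2 then shows that the two guided laws are within $\varepsilon$. Apply Theorem 2 to $\tilde w$.

**Unlocking guidance.** At constant strength, the output is that of the jump chain. This chain reveals $(j,a)$ with probability $G_j(a)/(|U|\bar Z)$, where $\bar Z$ is the average of $Z_j$ over masked positions.

Set $\rho_j=1-1/\bar Z$ for every masked $j$. With probability $1/\bar Z$, the chain picks a uniform position and a tame token. Otherwise it fires, and picks $(j,a)$ with probability proportional to $G_j(a)-\tau_j(a)$. Make the same two changes in Listing 1.

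Lemma 5 holds with $\bar Z(Y_n)$ in place of $Z_{(n)}$, taking expectations over the pair $(j,a)$.

In Lemma 6, we now have
$$
\mathcal E_{s,k}\le\frac{|S|\,R_s}{|U_s|}+\big(\sqrt{R_s}-\sqrt{R_k}\big)_+^2 .
$$
Apply (10) to the whole array $(\phi_{ja}/\sqrt{|U_s|})$, setting $\phi'_{ja}=0$ for $j\in S$. This gives (11) with $\bar Z$ in place of $Z_j$ in $m_{ja}$, plus the term
$$
\sum_{j\in S}\frac{Z_j(y_s)-1}{\bar Z(y_s)\,|U_s|}.
$$
Its weights have average $R_s/|U_s|\le2\delta R_s$, so Lemma 6 still holds. Section C.3 is unchanged. ∎
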